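# A universal agent for linear service-providing markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Király and Pap showed that a fixed-ratio equilibrium of a safe linear service-providing market can be found in polynomial time if the agents form a directed cycle with one service between consecutive agents. We prove that with two services between consecutive agents the problem is PPAD-complete. This holds even if all agents but one are copies of a single fixed linear program, and the remaining agent only rescales one demand affinely.

The underlying result is that there is one piecewise linear map $\varphi$ of the square for which it is PPAD-complete to find a fixed point of $\varphi^n\circ g$, given $n$ in unary and an affine map $g$. The proof simulates a planar Brouwer function with two real registers and no working memory. The same simulation shows that finding a well-supported approximate Nash equilibrium of a three-action graphical game on a cycle, with the precision given in binary, is PPAD-complete. For two actions this problem is known to be polynomially solvable.

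## 1 Introduction

The markets studied here were introduced by Király and Pap [9]. Each agent solves a linear program, and the amounts of services that it buys appear as demands in the programs of their providers. Two results of [9] concern agents arranged in a directed cycle. With many parallel services between consecutive agents, finding an equilibrium is PPAD-complete. With a single service it takes polynomial time, because a fixed point of a cyclic composition of interval-valued maps can be located by repeated bisection. Király and Pap suggested examining further special cases to find where the difficulty begins.

Their hard instances have large linear programs and many services on each link, and the agents play different roles. One might therefore hope for an efficient algorithm when the agents are small, nearly all alike, and coupled to their neighbours by only a few quantities. We show that these restrictions together do not help. The problem is PPAD-complete with two services per link, even when the market consists of copies of one fixed agent and a single affine agent.

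### 1.1 Description of the model

We need the following special case of the model of [9]. In a *ring*, the agents are indexed cyclically, and agent $i+1$ is the only provider of two services whose only customer is agent $i$. All service prices are zero.

Agent $i$ chooses the amounts $x^i\in\mathbb R^2$ provided, the amounts $y^i\in\mathbb R^2$ bought, and auxiliary variables $z^i$. It has a linear cost function, and its strategies form a bounded polyhedron

$$A_1^ix^i+A_2^iy^i+A_3^iz^i\le b^i,\qquad x^i,y^i\ge0,$$

where $A^i_1$ is non-negative.

A strategy vector is a *fixed-ratio equilibrium* if $x^{i+1}=y^i$ for every $i$, and each agent has minimum cost among its strategies with the same $x^i$. The ring is *safe* if each agent can serve every demand that its customer can make. Safe rings have an equilibrium [9, Theorem 1.3].

An agent *realizes* a map $\varphi:[0,1]^2\to[0,1]^2$ if the following hold.

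- Each of its strategies has $y\in[0,1]^2$.
- It can serve every demand $x\in[0,1]^2$.
- Every cheapest way of serving $x$ has $y=\varphi(x)$.

A ring of such agents is safe, and its equilibria correspond to the fixed points of the composition of the maps.

### 1.2 Relation to previous work

Chen and Deng [2] proved that the planar discrete Brouwer problem is PPAD-complete, and Mehta [12] proved the same for planar maps given by piecewise linear circuits. These circuits hold many intermediate values at once. Deligkas, Fearnley and Savani [4] reduced the number of values to a constant. They deduced PPAD-hardness for polymatrix games on trees with 20 actions and on paths with 400 actions. In a ring, only the two coordinates of the current point are passed on, so there is no separate storage for intermediate values or for a program counter.

Compositions of simple invertible maps are known to approximate general flows without extra dimensions [5], even when the maps come from a finite set [1]. We need a quantitative statement of this kind, in which the number of maps is polynomial in the size of a circuit and in the number of bits of precision.

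For graphical games with two actions per player, Elkind, Goldberg and Goldberg [6] gave a polynomial algorithm for exact equilibria on paths and cycles.

Several known devices are used below: averaging over shifted samples [3], the simulation of two stacks by a planar map [10, 13], imitation games [11], and rational approximation of the absolute value [14, 15].

### 1.3 Summary of the results

For rationals $a,b\ge 0$ with $a+b\le1$, let $g_{a,b}(x_1,x_2)=(x_1,a+bx_2)$. The following theorem is proved in Section 4.

**Theorem 1.1.** *There is a continuous piecewise linear map $\varphi:[0,1]^2\to[0,1]^2$, with finitely many pieces and rational coefficients, for which the following problem is PPAD-complete: given $a,b$ in binary and $n$ in unary, find a fixed point of $\varphi^n\circ g_{a,b}$.*

Every map of this kind is realized by an agent. We write $L_{a,b}$ for the agent of Lemma 4.1 that realizes $g_{a,b}$.

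**Theorem 1.2.** *There is a fixed agent $U$ such that finding a fixed-ratio equilibrium is PPAD-complete in each of the following classes of safe rings:*

*(i) rings consisting of copies of $U$ and one agent $L_{a,b}$;*

*(ii) rings in which every agent is a copy of $U$, $L_{0,1/2}$ or $L_{1/2,1/2}$.*

Part (i) is sharp in two respects. With one service per link, the problem is polynomially solvable for arbitrary safe agents [9, Theorem 1.5]. Without the exceptional agent, a fixed point of $\varphi$ gives an equilibrium for every length of the ring. In part (ii) the input contains no numerical data, only the order of the three types.

In Section 5 we apply the method to finite games. In a *graphical game on a cycle*, the payoff of a player depends on its own action and on those of its two neighbours. The game is *polymatrix* if each payoff is a sum of two terms, one for each neighbour. A mixed profile is a *$\delta$-well-supported equilibrium* if every action played with positive probability is within $\delta$ of a best response.

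**Theorem 1.3.** *With $\delta>0$ given in binary, finding a $\delta$-well-supported equilibrium is PPAD-complete for graphical games on cycles with three actions per player, and for polymatrix games on cycles with at most four actions per player.*

By [6], three cannot be replaced by two unless all problems in PPAD are polynomially solvable. High precision is also essential. For payoffs in $[0,1]$ and inverse polynomial $\delta$, dynamic programming over a grid, as in [8], takes polynomial time.

## 2 Programs with two real registers

Let $\theta(u)=\max\{u,2u\}$. A *program* is a composition of the seven *elementary maps* that send $(u,v)\in\mathbb R^2$ to

$$(v,u),\quad(-u,v),\quad(2u,v),\quad(u/2,v),\quad(u+1,v),\quad(u+v,v),\quad(\theta(u),v).$$

Since $\theta^{-1}(u)=-\theta(-u)/2$, the inverse of a program is a program.

The objects below depend on an input, and "polynomial" refers to the length of that input. A quantity is *moderate* if its absolute value has a known bound of the form $2^{\mathrm{poly}}$. All norms are maximum norms.

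**Definition.** A map $\Psi:\mathbb R^2\to\mathbb R^2$ is *programmable* if the following two conditions hold.

- Its Lipschitz constant and $\|\Psi(0)\|$ are moderate.
- Given $R$ and $\epsilon$ in binary, we can compute in polynomial time a program that is within $\epsilon$ of $\Psi$ on $[-R,R]^2$.

A composition of polynomially many programmable maps, with a common polynomial bound, is programmable. Indeed, the intermediate images of a box have moderate size, and an error made at one step is magnified by at most the product of the later Lipschitz constants. We nest this observation only a constant number of times.

Let $S[f]$ denote the *shear* $(u,v)\mapsto(u,v+f(u))$. A function $f$ is *available* if $S[f]$ is programmable.

Conjugating the unit translation by scalings, and using binary expansions, shows that rational translations are programmable. In the same way, rational linear combinations of available functions are available. If $f$ is available, then so is $f(2^ku+c)$ for rational $c$ and polynomially bounded $|k|$. The functions $1$, $u$ and $\theta(u)$ are available, the last one by conjugating $S[u]$ with the seventh elementary map.

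It follows that every *explicit* function is available. By this we mean a continuous piecewise linear function given by a finite list of its rational pieces.

To obtain functions with exponentially many pieces, we use a chain rule for shears.

**Lemma 2.1.** *Let $h_1,\dots,h_m$ be polynomially many available continuous piecewise linear functions, and let $f_m$ be explicit. For $j=m,\dots,1$, suppose that $f_j\circ h_j$ vanishes at the breakpoints of $h_j$, and define the continuous function*

$$f_{j-1}=h_j'\cdot(f_j\circ h_j).$$

*Then $f_0$ is available.*

*Proof.* All the $f_j$ have moderate Lipschitz constants and moderate values at zero. Let $\lambda\le 1$ be a small power of two, and put

$$\tau_j=\lambda^j,\qquad H_j(u,v)=(h_j(u)+\lambda v,\,-u).$$

Define $\Pi_m=S[\tau_mf_m]$ and $\Pi_{j-1}=H_j^{-1}\Pi_jH_j$. Thus $\Pi_0$ is a composition of $2m+1$ programmable maps.

Let $B_0=[-R,R]^2$ and $B_j=H_j(B_{j-1})$. These sets have moderate size, independently of $\lambda$. We show by downward induction that

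$$\|\Pi_j-S[\tau_jf_j]\|\le C_j\lambda\tau_j\quad\text{on }B_j,\tag{1}$$

starting with $C_m=0$. In the induction step, $O(\cdot)$ hides a factor $D(C_j+1)$, where $D$ is moderate and independent of $\lambda$ and $j$.

Take $(u,v)\in B_{j-1}$ and write $w=h_j(u)+\lambda v$. Let $(e_1,e_2)$ be the error in (1) at the point $(w,-u)$. Then $\Pi_{j-1}(u,v)=(u^*,v^*)$, where

$$u^*=u-\tau_jf_j(w)-e_2,\qquad v^*=v+\frac{h_j(u)-h_j(u^*)+e_1}{\lambda}.$$

In particular, $u^*-u=O(\tau_j)=O(\lambda\tau_{j-1})$.

Suppose first that the closed interval between $u$ and $u^*$ contains no breakpoint of $h_j$. Then

$$v^*-v=\tau_{j-1}h_j'(u)f_j(w)+O(\tau_j)=\tau_{j-1}f_{j-1}(u)+O(\lambda\tau_{j-1}).$$

Otherwise $u$ is within $O(\lambda)$ of a breakpoint, so both $f_j(w)$ and $f_{j-1}(u)$ are $O(\lambda)$. Then $u^*-u=O(\lambda\tau_j)$, and both $v^*-v$ and $\tau_{j-1}f_{j-1}(u)$ are $O(\lambda\tau_{j-1})$.

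This proves (1) with $C_{j-1}\le D(C_j+1)$. Hence $C_0$ is moderate, and it suffices to take $\lambda\le\epsilon/C_0$. □

**Lemma 2.2.** *Let $p$ be an odd continuous piecewise linear function whose period is a power of two, given explicitly on one period. Then $p$ is available.*

*Proof.* After scaling, the period is $2$. By translating, it is enough to find an available function that agrees with $p$ on $[0,2^{m+1}]$, for a given $m$.

Let $f_m=p$ on $[0,2]$ and $f_m=0$ elsewhere, and let $h_j(u)=|u-2^{m+1-j}|$. For an even integer $k$ we have

$$\operatorname{sign}(u-k)\,p(|u-k|)=p(u).$$

By downward induction, the function $f_j$ of Lemma 2.1 agrees with $p$ on $[0,2^{m+1-j}]$. In particular $f_j(0)=0$, which is the required condition at the breakpoint of $h_j$. □

We use three families of functions. Each becomes odd and periodic after translating its argument and subtracting an affine function, so each is available.

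- The triangle wave is $\operatorname{tri}(u)=\operatorname{dist}(u,2\mathbb Z)$.
- The bit function $\beta_i$ equals $\lfloor a/2^i\rfloor\bmod 2$ on the *cell* $[a-\frac14,a+\frac14]$ of each integer $a$, and is affine between consecutive cells.
- The staircase $\operatorname{st}$ equals $a$ on $[a-0.49,a+0.49]$ for each integer $a$, and is affine between these intervals.

The next construction lets a shear act only at selected heights. Let $I$ be $[0,\infty)$ or $[\frac14,\frac34]$. Let $c(t)$ be the point of $I$ nearest to $t$, and put $\vartheta(t)=t+c(t)$. This function is a composition of $\theta$, $\theta^{-1}$ and translations. Define

$$K_I(t;s)=\vartheta^{-1}\big(\vartheta(t+s)-s\big).$$

If $f$ is available, then $(x,t)\mapsto(x,K_I(t;f(x)))$ is programmable. The identity $\vartheta(t+s)-s=\vartheta(t)+c(t+s)-c(t)$ gives the following.

**Observation 2.3.** *The displacement $K_I(t;s)-t$ lies between $0$ and $s$. It equals $s/2$ if the interval between $t$ and $t+s$ is contained in $I$, and it is zero if that interval misses the interior of $I$.* □

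**Lemma 2.4.** *Let $A\subseteq\{0,\dots,2^\ell-1\}$ be given by a Boolean circuit. There is an available function $F:\mathbb R\to[0,1]$ such that*

$$F(u)=\sum_{a\in A}\max\{0,\,1-8|u-a|\}\qquad\text{for }-\tfrac12\le u\le2^\ell-\tfrac12.$$

*Proof.* We may assume that the circuit consists of NOR gates. Its inputs occupy the binary positions $0,\dots,\ell-1$ of an integer. Each gate, in order, receives the next two unused positions $k,k+1$. If its inputs are at positions $i,i'$, we assign to it the function

$$u\mapsto u+2^k\big(2-\beta_i(u)-\beta_{i'}(u)\big).$$

On an integer $0\le a<2^k$, this preserves the existing bits and writes the value of the gate at position $k+1$. After the last gate we add the function

$$u\mapsto u-\sum_i2^i\beta_i(u)+\beta_{\rm out}(u),$$

where the sum is over all positions used, and "out" is the position of the output.

Call these functions $h_1,\dots,h_m$. They are available, and their composition sends each integer $0\le a<2^\ell$ to $1$ if $a\in A$ and to $0$ otherwise. Each $h_j$ translates every cell onto a cell, and its breakpoints are endpoints of cells.

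Apply Lemma 2.1 with $f_m(u)=2\max\{0,1-8|u-1|\}$. By downward induction, every $f_j$ vanishes where $\frac18\le\operatorname{dist}(u,\mathbb Z)\le\frac14$, so the hypothesis of that lemma holds. Define $F=f_0/2$ on the cells and $F=0$ between them. Then $F$ has the required values.

It remains to show that $F$ is available. Given $R$, take a moderate $M\ge16(R+\sup|f_0|)$, and let $T$ be the shear by the available function $M(\frac3{16}-\operatorname{dist}(u,\mathbb Z))$. Apply $T$, then the map $(u,t)\mapsto(u,K_{[0,\infty)}(t;f_0(u)))$, and then $T^{-1}$.

For $|v|\le R$, Observation 2.3 shows that this adds $f_0(u)/2$ to $v$ if $\operatorname{dist}(u,\mathbb Z)\le\frac18$, and adds nothing if the distance is at least $\frac14$. In the remaining case $f_0(u)=0$. So the composition equals $S[F]$ for $|v|\le R$. □

## 3 Simulating a planar Brouwer function

A shear moves one coordinate according to the value of the other. The next lemma moves a coordinate according to its own value, while leaving the other unchanged.

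**Lemma 3.1.** *Let $A\subseteq\{0,\dots,2^\ell-1\}$ be a set of even numbers given by a circuit, and let $R\ge1$ and $0<|\sigma|\le0.01$ be rational. There is a programmable map $P$ with the following property. Suppose that $|v|\le R$ and $u=a+r\in[0,2^\ell-2)$, where $a$ is even and $0\le r<2$. Then $P(u,v)=(u+\sigma\omega,v)$ for some $\omega\in[0,1]$. Moreover:*

*(i) if $a\notin A$, then $\omega=0$;*

*(ii) if $a\in A$ and $\frac13\le r\le\frac23$, then $\omega\ge\frac14$.*

*Proof.* Take $F$ from Lemma 2.4, and a power of two $\mu\le0.01/R$. Define

$$H(u,v)=(x,t),\qquad t=\operatorname{tri}(u)+\mu v,\qquad x=u-t,$$

$$L(x,t)=\big(x,\,K_{[1/4,3/4]}(t;\sigma F(x))\big),\qquad P=H^{-1}LH.$$

By Observation 2.3, the point can move only if $0.23\le\operatorname{tri}(u)\le0.77$. Assume that this is the case.

If $r>1$, then $x=a+2-2\operatorname{tri}(u)-\mu v$ lies in $[a+0.45,a+1.55]$. Since $A$ contains only even numbers, $F(x)=0$ and the point does not move.

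If $r<1$, then $H(u,v)=(a-\mu v,\ r+\mu v)$. The map $L$ adds $\sigma\omega$ to the second coordinate, for some $\omega\in[0,1]$. As $0<r+\sigma\omega<1$, the resulting point is $H(u+\sigma\omega,v)$. If $a\notin A$, then $F(x)=0$. Under the assumptions of (ii), we have $\omega=F(x)/2\ge0.46$. □

Our reductions start from the following result, which builds on [2, 12]. The circuits in it use rational constants, addition, subtraction and multiplication by rational constants, with each result truncated to $[0,1]$.

**Theorem 3.2** ([4, Theorem 3.6]). *Given such a circuit for a map $B:[0,1]^2\to[0,1]^2$, it is PPAD-hard to find $z$ with $\|B(z)-z\|<(\sqrt2-1)/2$.*

Translate the domain of $B$ to $[-\frac12,\frac12]^2$. For $z\in\mathbb R^2$, let $\bar z$ be its coordinatewise truncation to this square, and put

$$V(z)=B(\bar z)-z.$$

The map $V$ has a moderate Lipschitz constant and can be evaluated at rational points in polynomial time. If $\|V(z)\|<\frac1{10}$, then $\bar z$ solves the problem in Theorem 3.2.

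Let $J=[-1,1]$, and let $\operatorname{clip}$ denote coordinatewise truncation to $J$.

**Proposition 3.3.** *From $B$ we can construct a programmable map $G:\mathbb R^2\to J^2$ and a rational $0<\eta<\frac1{10}$ of polynomial size such that, for $z\in[-3,3]^2$,*

$$\|G(z)-z\|<\eta\quad\Longrightarrow\quad\|V(z)\|<\tfrac1{10}.$$

*Proof.* We use the coordinates $(u,v)=N(z_1+4,z_2+4)$. Here $N\ge8$ is a power of two, large enough that $V$ changes by at most $0.01$ over distance $10$ in the new coordinates. The starting point $(u_0,v_0)$ lies in $[N,7N]^2$. Put $\sigma=2^{-20}$.

We construct four stages, which push the point right, left, up and down. They are governed by $W=V_1,-V_1,V_2,-V_2$, respectively. Each stage consists of 320 moves of length at most $\sigma$, so the point always stays within $0.01$ of $(u_0,v_0)$. We describe the first stage. The others are obtained by changing the sign of $\sigma$ or exchanging the coordinates.

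Let $P$ be the map of Lemma 3.1 for $2^\ell=64N^2$, $R=8N$ and

$$A=\{a+8Nb:\ a,b\in\{0,\dots,8N-1\},\ a\text{ even},\ W(a,b)\ge\tfrac1{20}\}.$$

For $0\le i<8$ and $0\le j<40$, define

$$T_{ij}(u,v)=\big(u-i/4+8N\operatorname{st}(v-j/40),\ v\big).$$

The stage applies all the maps $T_{ij}^{-1}PT_{ij}$ in turn. The arguments of $P$ lie in the range allowed by Lemma 3.1. Hence each of these maps preserves $v$ and increases $u$ by an amount between $0$ and $\sigma$.

Call $j$ *bad* if $v-j/40$ is within $0.01$ of $\mathbb Z+\frac12$. At most one $j$ is bad. For any other $j$, the number $b=\operatorname{st}(v-j/40)$ is an integer. Write $u-i/4=a+r$ with $a$ even and $0\le r<2$. The move is then governed by whether $a+8Nb\in A$, and $(a,b)$ is within distance $10$ of $(u_0,v_0)$.

If $W(u_0,v_0)\le0$, then only the bad index can cause movement. The total movement in the stage is at most $8\sigma$.

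If $W(u_0,v_0)\ge\frac1{10}$, choose $i$ with $u_0-i/4\in2\mathbb Z+[\frac38,\frac58]$. Part (ii) of Lemma 3.1 applies to this $i$ and every $j$ that is not bad. The total movement is at least $39\sigma/4>9\sigma$.

Let $\Phi$ be the composition of the four stages, written in the original coordinates, and let $\eta=\sigma/N$. We have shown that $V_k(z)\ge\frac1{10}$ implies $\Phi_k(z)\ge z_k+\eta$. In that case also $z_k\le0.4$, so $\operatorname{clip}\Phi_k(z)\ge z_k+\eta$. The case $V_k(z)\le-\frac1{10}$ is symmetric.

We can therefore take $G=\operatorname{clip}\circ\,\Phi$. Truncation is programmable, because $\theta^{-k}(u)$ differs from $\min\{u,0\}$ by at most $2^{-k}|u|$. □

## 4 PPAD-completeness with identical agents

A program gives a ring in which each agent executes one elementary map. To make the agents identical, we store the program itself in the two quantities being traded. Their leading digits will hold two stacks, as in [10, 13]. The real registers will be the remainders below these stacks.

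*Proof of Theorem 1.1.* Finding an exact fixed point of a piecewise linear circuit is in PPAD [7]. For hardness we work on $J^2$, and rescale to the unit square at the end.

**A finite set of operations.** For registers $(x,y)\in J^2$, the *unary operations* replace $x$ by one of

$$-x,\qquad 2x,\qquad x/2,\qquad x+\tfrac14,\qquad\theta(x),$$

truncated to $J$. The *binary operations* replace $(x,y)$ by $(y,x)$ or by $(\frac{x+y}2,y)$.

Let $\Pi$ be a program of length $m$ that is within $\eta/2$ of $G$ on $J^2$. We claim that a list $w$ of polynomially many operations computes

$$(x,y)\mapsto\operatorname{clip}\Pi(x,2y-1)\qquad\text{for }(x,y)\in J\times[0,1].\tag{2}$$

First subtract $\frac12$ from $y$ and double it. Then multiply both registers by $\rho=2^{-m-3}$, and simulate $\Pi$ at this scale. The intermediate values of $\Pi$ on $J^2$ are bounded by $2^m$, so their scaled versions are bounded by $\frac18$.

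All elementary maps other than the translation commute with this scaling, and can be executed directly. The translation becomes $x\leftarrow x+\rho$. It is executed as

$$y\leftarrow y+\tfrac14,\qquad x\leftarrow x+4\rho y,\qquad y\leftarrow y-\tfrac14,\qquad x\leftarrow x-4\rho y,$$

where $4\rho y$ is obtained by temporarily halving $y$ a total of $m+1$ times. No truncation has occurred so far. Finally, double each register $m+3$ times. This proves the claim.

**A machine.** Consider machines with finitely many states, two stacks over a finite alphabet, and the two registers. In each non-halting state, the machine does one of the following and then enters a new state.

- (a) It pushes a specified symbol onto a specified stack.
- (b) It pops a specified stack. The new state may depend on the symbol found.
- (c) It executes a unary operation. This is allowed only when the first stack is empty.
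- (d) It executes a binary operation. This is allowed only when the two stacks have identical contents.

There is a fixed machine that executes any list $w$ in polynomial time while respecting these restrictions. It starts in state $q_0$ with an empty first stack and with $w\#$ on the second, where $\#$ is an end marker. It pops an operation and remembers it in its state.

A unary operation is executed immediately. For a binary operation, the machine first makes the first stack a copy of the second. This takes polynomial time, since two stacks simulate a Turing tape. It then executes the operation and empties the first stack again. When it finds $\#$ in place of the next operation, it enters the halting state $h$ with both stacks empty.

The sequence of states does not depend on the registers. Let $n$ be the running time on $w$.

**The map.** Assign pairwise disjoint closed intervals $J_d\subset J$ to all states and stack symbols $d$. We choose each of them by repeatedly halving $J$, with $J_h=[0,1]$. Let $e_d$ be the increasing affine bijection from $J$ to $J_d$. For a string $s=d_1\cdots d_k$, put $e_s=e_{d_1}\circ\dots\circ e_{d_k}$.

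A configuration with state $q$, stacks $s,t$ written with their tops first, and registers $x,y$ is represented by

$$(X,Y)=\big(e_s(x),\,e_{qt}(y)\big).$$

Write $Y_0=e_q^{-1}(Y)=e_t(y)$. Each instruction acts on $(X,Y_0)$ in a way that does not depend on the rest of the stacks.

- A push applies some $e_d$ to one coordinate.
- A pop applies $e_d^{-1}$ to one coordinate, when that coordinate lies in $J_d$.
- A unary operation is applied directly to $X$, because $X=x$ when the first stack is empty.
- A binary operation is applied directly to $(X,Y_0)$. Here $s=t$, and exchanging or averaging two numbers commutes with applying the same affine map $e_s$ to both.

Afterwards we apply $e_{q'}$ to the second coordinate, where $q'$ is the new state. On $J\times J_h$ we use the identity.

These rules define a continuous piecewise linear map into $J^2$ on finitely many disjoint closed rectangles. Take a rational grid containing their sides and all break lines, and triangulate it. Assign the value zero to the vertices outside the rectangles, and interpolate linearly. The resulting map $\varphi:J^2\to J^2$ extends the rules and is independent of $B$.

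**The reduction.** Let $g(X,Y)=(X,e_{q_0w\#}(Y))$. For *every* $(X,Y)\in J^2$, the point $g(X,Y)$ represents the initial configuration with registers $(X,Y)$. Its orbit under $\varphi$ therefore follows the machine and never enters the interpolated region. Thus

$$\varphi^n(g(X,Y))=\Big(x',\frac{1+y'}2\Big),$$

where $(x',y')\in J^2$ is the result of applying $w$ to $(X,Y)$.

At a fixed point we have $Y\in[0,1]$. By (2), the point $z=(X,2Y-1)$ satisfies $z=\operatorname{clip}\Pi(z)$. Since $G(z)\in J^2$, it follows that $\|G(z)-z\|\le\eta/2$. Proposition 3.3 now gives a solution for $B$.

After rescaling $J$ to $[0,1]$, the map $g$ becomes some $g_{a,b}$, with $a$ and $b$ of polynomial size. □

**Lemma 4.1.** *Every continuous piecewise linear map $\varphi:[0,1]^2\to[0,1]^2$ with finitely many rational pieces is realized by an agent.*

*Proof.* Write each coordinate as $\varphi_k=p_k-q_k$, where $p_k$ and $q_k$ are maxima of finitely many rational affine functions. For example, let $q_k$ be a sufficiently large multiple of $\sum|l|$, where the equations $l=0$ describe the lines separating the pieces. Then $\varphi_k+q_k$ is convex. If $\varphi$ is affine, take $q_k=0$.

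Let $T$ be an upper bound for these functions on the square. Let $M$ exceed the Lipschitz constant of $\sum_k(p_k+q_k)$. The agent has the constraints

$$0\le x_k\le z_k\le1,\qquad p_k(z)\le s_k\le T,\qquad q_k(z)\le t_k\le T,\qquad 0\le y_k=s_k-t_k\le1$$

for $k=1,2$, and the cost $\sum_k(s_k+t_k+Mz_k)$. Apart from non-negativity, $x$ occurs only in $x_k-z_k\le0$, so the sign condition on $A_1$ holds.

For a given $x\in[0,1]^2$, the cost is at least $\sum_k(p_k(z)+q_k(z)+Mz_k)$. Over $z\ge x$, this expression has its unique minimum at $z=x$. The choice $z=x$, $s_k=p_k(x)$, $t_k=q_k(x)$ is feasible and attains it. This is therefore the unique optimum, and it has $y=\varphi(x)$. □

*Proof of Theorem 1.2.* Let $U$ realize the map of Theorem 1.1. Part (i) follows from the correspondence between equilibria and fixed points.

The intervals $J_d$ were obtained by repeated halving. Hence the map $g_{a,b}$ in the reduction is a composition of polynomially many copies of $g_{0,1/2}$ and $g_{1/2,1/2}$. Replacing $L_{a,b}$ by the corresponding sequence of agents proves hardness in (ii). Membership again follows from [7]. □

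## 5 Games on cycles

A mixed strategy over three actions holds two real numbers. Three-action players can also enforce two equations that are affine in the strategy of each neighbour. We first express our programs by maps that have equations of this form.

A *rational step* is an affine map with rational coefficients, or an *inversion*

$$I_Q(u,v)=(u,Q(u)/v),$$

where $Q=1$ or $Q=u^2+\gamma$ with rational $\gamma>0$.

A sequence of rational steps is *admissible* on a box if, along every trajectory starting there, all coordinates are moderate, and $1/v$ is positive and moderate at every inversion. In an admissible sequence of polynomial length, sufficiently small errors are magnified by only a moderate factor. Approximations can therefore be composed as in Section 2.

**Lemma 5.1.** *Given a program, $R$ and $\epsilon$, we can compute in polynomial time a sequence of rational steps that is admissible on $[-R,R]^2$ and is within $\epsilon$ of the program there.*

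*Proof.* Only the elementary map $(u,v)\mapsto(\theta(u),v)$ is not affine.

We first construct shears. The compositions $I_QI_1$ and $I_1I_Q$ multiply and divide a positive $v$ by $Q(u)$. Conjugating an affine shear by these gives the shear by $(\alpha u+\beta)Q^k$, for any $k\ge-1$. Admissibility is ensured by adding a large constant to $v$ beforehand and subtracting it afterwards. Expanding a polynomial $P$ in base $Q=u^2+\gamma$, we obtain the shear by $P/Q$.

Next we use the following form of the approximation in [14, 15]:

$$|u|=\frac2{\pi k}\sum_{|j|\le k^2}\frac{u^2e^{j/k}}{u^2+e^{2j/k}}+O(e^{-k})\qquad(|u|\le1).$$

To verify it for $u\ne0$, extend the sum to all integers. It becomes $\frac{|u|}{\pi k}\sum_j\operatorname{sech}(j/k-\ln|u|)$, which equals $|u|(1+O(e^{-\pi^2k}))$ by Poisson summation. The omitted terms contribute $O(e^{-k})$. The coefficients may be replaced by rationals with exponentially small relative error.

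After scaling and translating, we can thus approximate the shear by $|u-b|P(u)$. Taking sums, we can approximate the shear by any explicitly given continuous piecewise polynomial function.

Now take a small $\zeta>0$, and define

$$\kappa(u)=\begin{cases}1&\text{if }u\le0,\\ (1-u/\zeta)^{-1}&\text{if }0\le u/\zeta\le1-1/\sqrt2,\\ \sqrt2&\text{otherwise,}\end{cases}\qquad r(u)=\int_0^u\kappa(t)^2\,dt.$$

Then $|r-\theta|\le\zeta$. On their middle pieces, $r(u)=u/(1-u/\zeta)$ and $r^{-1}(w)=w/(1+w/\zeta)$.

Each of $\kappa$, $1/\kappa$, $r$ and $r^{-1}$ has three pieces, each either affine or given by a geometric series with ratio below $\frac12$ in absolute value. Truncating the series and rounding gives continuous piecewise polynomial approximations of polynomial size, to any exponential precision. Hence the shears by all four functions can be approximated.

After a translation, which we undo at the end, we may assume $v\ge1$. The following sequence of inversions, shears and one sign change multiplies $v$ by $\kappa(u)^2=r'(u)$:

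$$v\ \mapsto\ \frac1v\ \mapsto\ \kappa+\frac1v\ \mapsto\ \frac v{\kappa v+1}\ \mapsto\ \frac1\kappa-\frac v{\kappa v+1}\ \mapsto\ \kappa+\kappa^2v\ \mapsto\ \kappa^2v.$$

All the displayed values are positive and moderate, with moderate reciprocals.

For a small $\lambda>0$, a scaling and the shear by $r$ now give $(u,w)$, where $w=r(u)+\lambda r'(u)v$. A shear by $r^{-1}$, combined with affine maps, sends this point to

$$\Big(w,\ \frac{r^{-1}(w)-u}{\lambda}\Big).$$

The derivative of $r^{-1}$ has Lipschitz constant $O(1/\zeta)$. So the last point differs from $(r(u),v)$ by at most a moderate multiple of $\lambda$. Choose $\zeta$ first, then $\lambda$, and finally the precision of the shears. □

*Proof of Theorem 1.3.* Membership in PPAD follows from [3].

Let $\Delta_0$ be the triangle with vertices $(\pm3,-2)$ and $(0,3)$. It contains $[-1.1,1.1]^2$. By Lemma 5.1, we can compute an admissible sequence $S_1,\dots,S_m$, with $m\ge2$, whose composition is within $\eta/4$ of $G$ on $[-3,3]^2$. For $0<j<m$, choose a rational triangle $\Delta_j$ of moderate size containing the unit neighbourhood of $S_j\cdots S_1(\Delta_0)$. Put $\Delta_m=\Delta_0$.

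For $z=(u,v)$ and $z'=(u',v')$, define $E_j(z,z')=z'-S_j(z)$ if $S_j$ is affine. If $S_j=I_Q$, write $Q=\alpha u^2+\gamma$ with $\alpha\in\{0,1\}$, and define

$$E_j(z,z')=\big(u'-u,\ \rho(vv'-\alpha uu'-\gamma)\big),$$

where $\rho>0$ is small. In both cases $E_j$ is affine in each of its two arguments.

Put $d=z'-S_j(z)$. For an affine step, $\langle d,E_j\rangle=d_1^2+d_2^2$. For an inversion,

$$\langle d,E_j\rangle=d_1^2-\rho\alpha u\,d_1d_2+\rho v\,d_2^2\ \ge\ \tfrac12d_1^2+\rho\big(v-\tfrac12\rho u^2\big)d_2^2.$$

By admissibility, we can choose positive $\rho$ and $c$ of polynomial size such that

$$\langle d,E_j(z,z')\rangle\ge c\|d\|^2\tag{3}$$

whenever $z$ is within distance $c$ of $S_{j-1}\cdots S_1(\Delta_0)$.

The players, in cyclic order, are $q_0,p_1,q_1,\dots,p_m$, and we write $q_m=q_0$. The actions of both $p_j$ and $q_j$ are the three vertices of $\Delta_j$. The payoffs are as follows.

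- As in [11], player $q_j$ receives $1$ if it plays the same vertex as $p_j$, and $0$ otherwise.
- Player $p_j$ receives $-\langle\omega,E_j(z,z')\rangle$ if it plays $\omega$, while $q_{j-1}$ plays $z$ and $q_j$ plays $z'$.

Consider a $\delta$-well-supported equilibrium with $\delta<\frac13$, and let $z_j\in\Delta_j$ be the expected action of $q_j$. The expected payoff of $p_j$ for the action $\omega$ is $-\langle\omega,E_j(z_{j-1},z_j)\rangle$.

Every vertex used by $q_j$ is played by $p_j$ with probability at least $\frac13-\delta>0$. It is therefore within $\delta$ of a best response for $p_j$. Averaging over these vertices gives

$$\langle z_j-\omega,\,E_j(z_{j-1},z_j)\rangle\le\delta\qquad\text{for every }\omega\in\Delta_j.$$

If (3) applies and $S_j(z_{j-1})\in\Delta_j$, we can take $\omega=S_j(z_{j-1})$. This gives

$$\|z_j-S_j(z_{j-1})\|\le\sqrt{\delta/c}.$$

For a sufficiently small $\delta$ of polynomial size, induction on $j$ shows that both conditions hold, and that $z_j$ is within a moderate multiple of $\sqrt\delta$ of $S_j\cdots S_1(z_0)$. At the last step we use that $G(z_0)\in J^2$ and that $\Delta_0\supseteq[-1.1,1.1]^2$.

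Since $z_m=z_0$, we obtain $\|G(z_0)-z_0\|<\eta$. Proposition 3.3 completes the proof for three actions.

For polymatrix games, take the $S_j$ to be the elementary maps of a program approximating $G$, followed by one identity step. Use $E_j(z,z')=z'-S_j(z)$ throughout, so that (3) holds with $c=1$. For an affine step, the payoff of $p_j$ is already a sum of one term for each neighbour.

For a step $(\theta(u),v)$, choose $\Delta_j$ so that two vertices have first coordinate $-R$ and the third has first coordinate $R$, for a large $R$. Give the vertex $\omega$ the payoff $-\langle\omega+(R,0),E_j\rangle$, which leaves all payoff differences unchanged. Now $\theta(u)=\max\{u,2u\}$ occurs only in the payoff of the third vertex, and with a positive coefficient.

Replace this action of $p_j$ by two actions, with $u$ and $2u$ respectively in place of $\theta(u)$. Let $q_j$ treat both as the third vertex. All payoffs are now polymatrix. The better of the two new actions has exactly the expected payoff required of the third vertex, so the same argument applies. □

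## 6 Open questions

Theorem 1.2 uses two services in the same direction on each link. Suppose instead that the agents form a path, have linear programs of bounded dimensions, and exchange one service in each direction with each neighbour. Two real numbers still cross each link, but they no longer return to the starting point, and our reduction does not apply. We do not know whether this case is PPAD-complete.

Theorem 1.3 does not cover three-action games on paths or three-action polymatrix games on cycles. Our three-action construction uses both the closed cycle and products of the two neighbours' strategies.

Finally, we have not tried to make the agent $U$ small. It would be interesting to know how few linear pieces a map satisfying Theorem 1.1 can have.
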